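# Copositivity and fractional quadratic problems over unbounded mixed-integer sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a ratio of two quadratic functions with rational coefficients over the mixed-integer points of a rational polyhedron in $\mathbb R^n$. We assume that this set is nonempty and that the denominator is positive on it, but no variable needs to be bounded. In polynomial time we construct a completely positive program with two linear constraints, an attained minimum and a strictly feasible copositive dual. Its value equals the infimum of the ratio whenever that infimum is finite. For rational data, this removes compactness from the theorem of Amaral, Bomze and Júdice, at the price of a matrix order polynomial in the input length. We also show that a finite infimum is an algebraic number of degree at most $n+1$ and polynomially bounded logarithmic height.

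## 1 Introduction

Many nonconvex quadratic problems can be written as linear problems over the cone of completely positive matrices. Such formulations provide a convex duality theory and a systematic source of semidefinite bounds; see the surveys [4, 11].

This paper concerns the ratio of two quadratic functions. Amaral, Bomze and Júdice [3, Theorems 1 and 2] treat a compact feasible set $\{x\in\mathbb R^n_+:Ax=a\}$ on which the denominator is positive. They obtain an exact completely positive formulation of order $n+1$ with two linear constraints. Its minimum is attained and its dual is strictly feasible. Compactness is a real restriction: it already fails in one of their motivating applications, the correction of inconsistent linear systems.

Amaral and Bomze later added integer variables of finite range, such as binary and ternary ones [1], and studied min-max variants [2]. He, Liu and Tawarmalani [13] derive a formulation over polytopes with binary variables by a projective transformation. Burer's theorem for a quadratic objective [5] allows unbounded continuous variables, but its integer variables are binary. Even then, unboundedness can cause an infinite duality gap [7]. The convex sets arising from unbounded integer variables are studied in [6].

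The closest result for unbounded integer variables is due to Del Pia, Dey and Molinaro [9]. They prove that a rational quadratic inequality which is solvable in the mixed-integer points of a rational polyhedron has a solution of polynomial size. This applies to the question of whether the ratio is at most a rational number $\lambda$, but the bound grows with the length of $\lambda$. It therefore does not determine the infimum, which may be irrational and unattained, and whose size is not known in advance. Unboundedness of integer quadratic problems with real coefficients is characterized in [8].

### 1.1 Contributions of the paper

For rational data we extend exactness, primal attainability and strict dual feasibility from [3] to arbitrary polyhedra and unbounded integer variables (Theorems 2 and 3). The denominator has to be positive only at feasible mixed-integer points. An infimum of $-\infty$ is detected by a threshold on the conic value. To our knowledge, no exact formulation of polynomial size was known for this class.

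The main step is Theorem 1. A finite infimum is either attained in a box whose side has polynomially many digits, or equals one of two explicit kinds of asymptotic value. To prove this, we extend the small-solution theorem of [9] to quadratic functions with algebraic coefficients (Proposition 1).

The result of [3] allows real data and has a smaller order, so it remains preferable in the compact continuous case. We do not claim dual attainability.

### 1.2 Outline of the paper

Section 2 states the problem and splits its feasible set into standard pieces. Section 3 locates the infimum. Section 4 gives the conic formulation, its dual and an application. Section 5 concludes.

### 1.3 Notation, matrix cones and heights

We write $\mathbb N$ for the nonnegative integers, $e$ for the all-ones vector, $e_i$ for the unit vectors and $\Delta$ for the standard simplex in $\mathbb R^{n+1}$. The copositive and completely positive cones of order $k$ are $\mathcal C_k$ and $\mathcal C_k^*$, and $X\bullet Y=\operatorname{trace}(XY)$. The principal submatrix of $H$ on an index set $I$ is $H_{II}$.

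Let $\sigma\ge n$ be the binary length of the input. We work in a real number field $\mathbb F=\mathbb Q(\vartheta)$, where $\vartheta$ has degree at most $n+1$ and absolute logarithmic Weil height $h(\vartheta)\le\operatorname{poly}(\sigma)$. The case $\mathbb F=\mathbb Q$ is included.

A real number is *short* if it lies in $\mathbb F$ and has height at most $\operatorname{poly}(\sigma)$. It is *moderate* if its absolute value is at most $2^{\operatorname{poly}(\sigma)}$. Both words apply entrywise to vectors and matrices. A polyhedron is short if it is given by finitely many inequalities with short coefficients.

The polynomial hidden in a conclusion depends only on those hidden in the hypotheses. Our arguments nest such steps a bounded number of times, so the final polynomials are universal. We use the following facts in dimension $O(n)$; for the first two see [19, Chapter 3].

**(H1)** For a nonzero integer polynomial $P$,
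$$h(P(\alpha_1,\dots,\alpha_k))\le\log\|P\|_1+\sum_i(\deg_iP)\,h(\alpha_i).$$
Inversion and conjugation preserve height. Hence determinants, quotients and traces $\operatorname{Tr}_{\mathbb F/\mathbb Q}$ of short data are short. A root of a nonzero univariate integer polynomial $P$ has height at most $\log\|P\|_1$.

**(H2)** If $0\ne\alpha\in\mathbb F$, then $\big|\log|\alpha|\big|\le[\mathbb F:\mathbb Q]\,h(\alpha)$. Thus a nonzero short number and its inverse are moderate. Moderate integers are short.

**(H3)** By Cramer's rule, a nonempty short polyhedron is the convex hull of short points plus a cone generated by short vectors. Its coordinate projections are short.

A quadratic function with short coefficients has a short minimizer over any nonempty short polytope. Indeed, as in [18], take a minimizer in a face of least dimension. It is the only stationary point on the affine hull of that face, because the function is constant on a line through two stationary points.

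**(H4)** The *rational hull* $W$ of a subspace $V\subseteq\mathbb R^n$ is the smallest subspace that contains $V$ and is spanned by rational vectors. If $V$ is spanned by short vectors $\rho_j$, then $W$ has a short integer basis.

Indeed, the trace form is nondegenerate. So a rational vector is orthogonal to $\rho_j$ exactly when it is orthogonal to all vectors $\operatorname{Tr}(\vartheta^l\rho_j)$ with $0\le l<[\mathbb F:\mathbb Q]$. These short rational vectors therefore span $W$.

If moreover $t\in\mathbb Z^n$ and $t+W$ contains a moderate point, rounding coefficients in the integer basis gives a moderate integer point of $t+W$. In that case $t+W$ is short.

## 2 The Mixed-Integer Fractional Quadratic Problem

### 2.1 Problem formulation and model assumptions

We study the Mixed-Integer Fractional Quadratic Problem (MIFQP)
$$\psi=\inf\Big\{f(x)=\frac{g(x)}{p(x)}:x\in\mathcal S\Big\},\qquad \mathcal S=\{x\in\mathcal T:x_i\in\mathbb Z\text{ for }i\in\mathcal I\},\tag{1}$$
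where $\mathcal I\subseteq\{1,\dots,n\}$ and
$$\mathcal T=\{x\in\mathbb R^n_+:Ax=a\},\qquad g(x)=x^\top Cx+2c^\top x+\gamma,\qquad p(x)=x^\top Bx+2b^\top x+\beta .$$
The matrices $B$ and $C$ are symmetric. Our model assumptions are
$$\text{the data are rational},\qquad \mathcal S\ne\emptyset,\qquad p(x)>0\text{ for all }x\in\mathcal S.\tag{2}$$

Let $\mathcal T_\infty=\{d\in\mathbb R^n_+:Ad=0\}$ be the recession cone. Put $q_\lambda=g-\lambda p$ and
$$\overline C=\begin{bmatrix}\gamma&c^\top\\c&C\end{bmatrix},\qquad \overline B=\begin{bmatrix}\beta&b^\top\\b&B\end{bmatrix}.$$

Two examples show what changes when integer variables are unbounded.

**Example.** The function $\alpha\mapsto\min_{x\in\mathbb N}(x-\alpha)^2$ equals $0$ on $\mathbb N$ and $1/4$ on $\mathbb N+\frac12$. No semialgebraic function does this. A completely positive program of fixed size whose data depend semialgebraically on $\alpha$ has a semialgebraic value function. So no such formulation can have a size depending on $n$ alone.

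**Example.** Let $\varphi=(1+\sqrt5)/2$. On $\{x\in\mathbb N^2:x_1\ge1\}$, take $g=x_1^2-2x_1x_2+\gamma$ and $p=1+x_1^2+x_2^2$. Then
$$q_{-1/\varphi}(x)=\frac{(\varphi x_1-x_2)^2}{\varphi}+\gamma+\frac1\varphi .$$
For $\gamma>-1/\varphi$, the infimum is $-1/\varphi$, and no truncation to a box is exact. For $\gamma<-1/\varphi$, values below $-1/\varphi$ occur, but only where $|\varphi x_1-x_2|<\sqrt{-1-\gamma\varphi}$. The size of a minimizer is then a question of Diophantine approximation.

### 2.2 Reduction to standard pieces

Let $\mathcal Z=\Delta\times\mathbb N^n$, with points written $z=(w,t)$. The following decomposition is standard; compare [17, 9].

**Lemma 1** *Under (2), the set $\{(1,x):x\in\mathcal S\}$ is a finite union of sets $E\mathcal Z$, where each $E$ is a short rational $(n+1)\times(2n+1)$ matrix. The first $n+1$ columns of $E$ have the form $(1,x)$ with $x\in\mathcal S$. The others have the form $(0,d)$ with $d\in\mathcal T_\infty\cap\mathbb Z^n$.*

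**Proof.** Write $x\in\mathcal S$ as a convex combination of vertices of $\mathcal T$ plus $\sum_{j=1}^n\tau_jd_j$, where $\tau_j\ge0$ and the $d_j\in\mathcal T_\infty$ are short integer vectors, possibly zero. Then $x'=x-\sum_j\lfloor\tau_j\rfloor d_j$ lies in $\mathcal S$, and $x'\le R_0e$ for a moderate integer $R_0$ independent of $x$.

The polytope $\{y\in\mathcal T:y\le R_0e,\ y_i=x_i'\text{ for }i\in\mathcal I\}$ is contained in $\mathcal S$ and has short rational vertices. The point $x'$ is a convex combination of $n+1$ of them, with repetitions allowed. These vertices and the $d_j$ give the columns of $E$. Only finitely many matrices arise. $\square$

We call each $E$ a *piece* and put
$$M_C=E^\top\overline CE,\qquad M_B=E^\top\overline BE,\qquad M_\lambda=M_C-\lambda M_B .$$
If $Ez=(1,x)$, then $z^\top M_\lambda z=q_\lambda(x)$.

## 3 Locating the infimum

### 3.1 Zeros of copositive matrices and boundedness

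A *zero* of a copositive matrix $H$ is a vector $\rho\ge0$ with $e^\top\rho=1$ and $\rho^\top H\rho=0$. By first-order optimality, $H\rho$ is nonnegative and vanishes on $I=\operatorname{supp}\rho$.

The zero is *minimal* if $I$ is inclusion-minimal among supports of zeros [14]. In that case $\rho_I$ spans $\ker H_{II}$, since another kernel vector could be used to shrink the support. So there are finitely many minimal zeros, and they are short if $H$ is short.

**Lemma 2** *Let $G_C,G_B$ be short rational symmetric matrices of order at most $n+1$. Suppose that $G=G_C-\lambda G_B$ is copositive and has a minimal zero $\rho$ with $\rho^\top G_B\rho>0$. Then $\lambda$ is algebraic, of degree at most $n+1$ and height at most $\operatorname{poly}(\sigma)$.*

**Proof.** Let $I=\operatorname{supp}\rho$. The adjugate of $G_{II}$ is a nonzero multiple of $\rho_I\rho_I^\top$. Thus $s\mapsto\det(G_C-sG_B)_{II}$ vanishes at $\lambda$, and its derivative there is a nonzero multiple of $\rho^\top G_B\rho$. It is therefore a nonzero polynomial with short rational coefficients, and (H1) applies. $\square$

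Now let $M$ be a real symmetric matrix of order $2n+1$, with lower right $n\times n$ block $H$, and let $Q(z)=z^\top Mz$. If $H$ is copositive, a *(minimal) zero direction* of $M$ is a vector $r=(0,\rho)$ where $\rho$ is a (minimal) zero of $H$.

Assume that $H$ is copositive, and let $z=(w,t)\in\Delta\times\mathbb R^n_+$. As long as $\operatorname{supp}t$ contains the support of a minimal zero, subtract the largest multiple of that zero which keeps $t\ge0$. Each step shrinks the support, so we obtain
$$z=z'+\sum_{j=1}^ks_jr_j,\qquad k\le n,\quad s_j>0,\quad z'=(w,t')\ge0,\tag{3}$$
with minimal zero directions $r_j=(0,\rho_j)$. Either $t'=0$, or $H$ is strictly copositive on $\operatorname{supp}t'$. Consequently
$$Q(z')\ge\mu\|t'\|_1^2-\kappa(1+\|t'\|_1),\tag{4}$$
$$Q(z)-Q(z')=\sum_js_j\,r_j^\top M(z+z').\tag{5}$$
Here $\kappa=2\max|M_{ij}|$. The number $\mu>0$ is the least value that a strictly copositive principal submatrix of $H$ takes on its standard simplex, with $\mu=1$ if there is none. If $M$ is short, then $\kappa$ and $1/\mu$ are moderate by (H2) and (H3).

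The next lemma is a mixed-integer form of Eaves' criterion [12]; see also [9, 8].

**Lemma 3** *The following are equivalent:*

*(a) $Q$ is bounded below on $\mathcal Z$;*

*(b) $H$ is copositive and $Mr\ge0$ for every minimal zero direction $r$;*

*(c) $Q$ is bounded below on $\Delta\times\mathbb R^n_+$.*

*If they hold, then $Mr\ge0$ for every zero direction $r$. If they fail and $M$ is short, then $Q$ is negative at a moderate point of $\mathcal Z$.*

**Proof.** Relations (4) and (5) show that (b) implies (c), and clearly (c) implies (a).

Assume (c) and let $r$ be a zero direction. Since $Q(z+sr)=Q(z)+2s\,r^\top Mz$, we have $r^\top Mz\ge0$ on $\Delta\times\mathbb R^n_+$. Hence $Mr\ge0$.

Now assume that (b) fails. If $H$ is not copositive, let $\rho$ minimize $\rho^\top H\rho$ over the standard simplex. Then
$$Q(e_1,\lceil s\rho\rceil)=s^2\rho^\top H\rho+O(1+s),\qquad \rho^\top H\rho<0 .$$
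Otherwise some minimal zero direction $r=(0,\rho)$ has $(Mr)_i<0$. As $H\rho\ge0$, the index $i$ belongs to $w$. The error $\eta=\lceil s\rho\rceil-s\rho$ is supported in $\operatorname{supp}\rho$, where $H\rho$ vanishes. Hence
$$Q(e_i,\lceil s\rho\rceil)=Q(e_i,\eta)+2s(Mr)_i .$$
In both cases the value tends to $-\infty$ as $s\to\infty$, so (a) fails. If $M$ is short, the negative leading coefficient is short and the other constants are moderate. A moderate $s$ then gives a negative value. $\square$

We call $M$ *tame* if the conditions of Lemma 3 hold.

### 3.2 Small solutions for algebraic data

For rational tame $M$, one can reduce a solution of $Q\le0$ by subtracting integer multiples of suitably scaled zero directions. This is the mechanism behind [9]. It is not available when zero directions are irrational.

We use an effective form of Kronecker's theorem instead, obtained by the classical transference argument. It rests on the flatness theorem [15]: a compact convex set in $\mathbb R^\ell$ without integer points has width at most $\omega_\ell=O(\ell^2)$ with respect to some nonzero integer linear form.

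**Lemma 4** *Let $\Pi\subseteq\mathbb R^n$ be a short polyhedron, let $V$ be the span of its recession cone, and let $W$ be the rational hull of $V$. Then $\Pi$ contains a moderate integer point in each of the following cases:*

*(a) for some $t\in\mathbb Z^n$, the set $\Pi\cap(t+W)$ has nonempty interior relative to $t+W$;*

*(b) $\Pi$ contains an integer point.*

**Proof.** (a) By (H3), every point of $\Pi$ is a moderate point plus a vector of $V$. So $t+W$ contains a moderate point, and by (H4) we may take $t$ itself moderate. If $W=\{0\}$, we are done.

Otherwise let the $\ell$ columns of $U$ form a short integer basis of $W$. The polyhedron $\Pi'=\{\xi\in\mathbb R^\ell:t+U\xi\in\Pi\}$ is short and has nonempty interior. It has short recession vectors $\rho_1,\dots,\rho_k$ such that the $U\rho_j$ form a basis of $V$. By minimality of $W$, no nonzero integer vector is orthogonal to all $\rho_j$.

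Let $\xi_0$ be the barycenter of $\ell+1$ affinely independent short points of $\Pi'$. Each nontrivial defining inequality has positive short slack at $\xi_0$. So there is $\varepsilon>0$, with $1/\varepsilon$ moderate, such that
$$K_\tau=\xi_0+[-\varepsilon,\varepsilon]^\ell+\sum_j[0,\tau]\rho_j\subseteq\Pi'\qquad\text{for all }\tau\ge0 .$$
The width of $K_\tau$ with respect to $u\in\mathbb Z^\ell\setminus\{0\}$ is
$$2\varepsilon\|u\|_1+\tau\sum_j|u^\top\rho_j| .$$
This exceeds $\omega_\ell$ if $\|u\|_1\ge\omega_\ell/\varepsilon$. For the remaining $u$, some $u^\top\rho_j$ is a nonzero short number, with a height bound independent of $u$. By (H2), one moderate $\tau$ makes all widths exceed $\omega_\ell$. Then $K_\tau$ contains an integer point $\xi$, and $t+U\xi$ is the required point.

(b) Let $t\in\Pi\cap\mathbb Z^n$. For every defining inequality $u^\top x\le u_0$ that is tight at $t$, consider the rational equations
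$$\operatorname{Tr}(\vartheta^lu)^\top x=\operatorname{Tr}(\vartheta^lu_0),\qquad 0\le l<[\mathbb F:\mathbb Q].$$
Together they define a short rational affine space $\mathcal L$ containing $t$. The tight inequalities hold with equality at all rational points of $\mathcal L$, by nondegeneracy of the trace form. By density they hold with equality on $\mathcal L$.

Thus $t$ is interior to $\Pi\cap\mathcal L$ relative to $\mathcal L$. The rational hull associated with $\Pi\cap\mathcal L$ lies in the rational subspace $\mathcal L-t$. Part (a) therefore applies to $\Pi\cap\mathcal L$. $\square$

**Proposition 1** *Let $M$ be short. If $Q\le0$ at some point of $\mathcal Z$, then $Q\le0$ at a short point of $\mathcal Z$. The same holds with $Q<0$ in both places.*

**Proof.** It suffices to find a solution with moderate $t$, since by (H3) we can then choose a short $w$. By Lemma 3 we may assume that $M$ is tame. Let $z=(w,t)$ be the given solution. We may also assume that $w$ minimizes $Q(\cdot,t)$ over $\Delta$. Decompose $z$ as in (3).

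*Step 1: the large part of $z$ lies in a kernel.* By (5), $Q(z')\le Q(z)\le0$. Hence $z'$ is moderate by (4). Also by (5),
$$\sum_{j,i}s_j(Mr_j)_i\,z_i\le-Q(z'),\tag{6}$$
and all terms on the left are nonnegative.

We claim that $s_j(Mr_j)_i$ is moderate for all $j$ and all $i\in\operatorname{supp}z$. If $i$ is an index of $t$, this follows from (6), because $z_i\ge1$. On $\operatorname{supp}w$, optimality of $w$ makes $(Mz)_i$ constant. The constant equals
$$\sum_lw_l(Mz)_l=\sum_lw_l(Mz')_l+\sum_{j,l}s_j(Mr_j)_l\,w_l,$$
which is moderate by (6). Since $0\le s_j(Mr_j)_i\le(Mz)_i-(Mz')_i$, the claim follows.

Let $J$ be the set of $j$ for which $Mr_j$ vanishes on $\operatorname{supp}z$. By the claim and (H2), $s_j$ is moderate for $j\notin J$. Therefore
$$z''=(w,t'')=z-\sum_{j\in J}s_jr_j$$
is moderate. Put $V=\operatorname{span}\{\rho_j:j\in J\}$. Each $r_j$ is supported in $\operatorname{supp}z$, so
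$$Q(\tilde z+(0,v))=Q(\tilde z)\qquad\text{if }\operatorname{supp}\tilde z\subseteq\operatorname{supp}z\text{ and }v\in V.\tag{7}$$
In particular, $Q(z'')=Q(z)$.

*Step 2: relaxing along the rational hull.* Let $W$ be the rational hull of $V$. Its vectors are supported in $I=\bigcup_{j\in J}\operatorname{supp}\rho_j$. Since $t''\in t+W$, fact (H4) shows that the affine space
$$\mathcal A=\{(\tilde w,\tilde t):e^\top\tilde w=1,\ \operatorname{supp}\tilde w\subseteq\operatorname{supp}w,\ \tilde t\in t+W\}$$
is short. All its points are supported in $\operatorname{supp}z$.

Let $\mathcal A_0$ be the part of $\mathcal A$ where $\tilde w\ge0$ and $\|\tilde t\|_\infty\le\lceil\|t''\|_\infty\rceil+1$. This is a short polytope, and it is a neighborhood of $z''$ in $\mathcal A$. Let $(w^*,t^*)$ be a short minimizer of $Q$ over $\mathcal A_0$. Its value is at most $Q(z)\le0$.

*Step 3: the case $Q(w^*,t^*)<0$.* This includes the case $Q(z)<0$. By (H2) there is a short rational $\varepsilon>0$ such that $Q(w^*,t^*+\eta)<0$ whenever $\|\eta\|_\infty\le\varepsilon$. Consider the short polyhedron
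$$\Pi=\{t^*+\eta+v:\eta\in W,\ \|\eta\|_\infty\le\varepsilon,\ v\in V\}\cap\mathbb R^n_+ .$$
For large $s$, the point $t^*+s\sum_{j\in J}\rho_j$ is positive on $I$ and agrees with $t$ outside $I$. It is therefore interior to $\Pi$ relative to $t+W$. The recession cone of $\Pi$ is $V\cap\mathbb R^n_+$, which spans $V$.

Lemma 4(a) gives a moderate integer point $\tilde t\in\Pi$. By (7), $Q(w^*,\tilde t)<0$.

*Step 4: the case $Q(w^*,t^*)=0$.* Now $z''$ is a local minimizer of the quadratic function $Q$ on $\mathcal A$, and hence a global one, with value zero. So the zero set of $Q$ on $\mathcal A$ is its set of stationary points on $\mathcal A$. This is a short affine space containing $z$.

Intersect it with the nonnegative orthant and project onto the $t$-coordinates. The result is a short polyhedron containing the integer point $t$. By Lemma 4(b) it contains a moderate integer point, which lifts to a point of $\mathcal Z$ where $Q=0$. $\square$

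### 3.3 Attained and asymptotic values

Let
$$\mathcal Y=\{(1,x):x\in\mathcal S\}\cup\{(0,d):d\in\mathcal T_\infty\}.$$
A *null direction* is a vector $v\in\mathcal T_\infty\cap\mathbb Z^n$ with $v^\top Bv=v^\top Cv=0$. We write $\bar v=(0,v)$. We consider two kinds of asymptotic value:
$$\frac{d^\top Cd}{d^\top Bd},\qquad d\in\mathcal T_\infty,\quad d^\top Bd>0;\tag{I}$$
$$\frac{\bar v^\top\overline Cy}{\bar v^\top\overline By},\qquad v\text{ a null direction},\quad y\in\mathcal Y,\quad \bar v^\top\overline By>0.\tag{II}$$

Define
$$\lambda_\infty=\sup\{\lambda:q_\lambda\text{ is bounded below on }\mathcal S\}.$$
Clearly $\lambda_\infty\ge\psi$. Since $p>0$ on $\mathcal S$, the matrices $M_B$ and $M_\lambda$ with $\lambda<\lambda_\infty$ are tame on every piece.

**Lemma 5** *Assume (2) and $\psi>-\infty$.*

*(a) Every value of type (I) or (II) is at least $\psi$.*

*(b) If $\lambda_\infty$ is finite, it is algebraic, of degree at most $n+1$ and height at most $\operatorname{poly}(\sigma)$. It is either a value of type (I) with $d$ short over $\mathbb Q(\lambda_\infty)$, or a value of type (II) with $v,y$ short and rational.*

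**Proof.** (a) We have $q_\psi\ge0$ on $\mathcal S$. Also $x+sd\in\mathcal S$ for $x\in\mathcal S$, $s\in\mathbb N$ and integer $d\in\mathcal T_\infty$. Letting $s\to\infty$ gives $d^\top(C-\psi B)d\ge0$.

For a null direction $v$, the same argument gives $\bar v^\top(\overline C-\psi\overline B)(1,x)\ge0$. Replacing $x$ by $x+sd$ and letting $s\to\infty$ gives this inequality with $(0,d)$ in place of $(1,x)$. By scaling and density, both statements about $d$ extend to all of $\mathcal T_\infty$.

(b) There are finitely many pieces, so on one of them $M_\lambda$ fails to be tame for every $\lambda>\lambda_\infty$. On this piece let $M=M_{\lambda_\infty}$. Its block $H=H_C-\lambda_\infty H_B$ is a limit of copositive matrices, and hence copositive. The block $H_B$ is copositive too.

Suppose first that some minimal zero direction $r$ of $M$ has $r^\top M_Br>0$. Lemma 2 bounds the degree and height of $\lambda_\infty$. Then $r$ is short over $\mathbb Q(\lambda_\infty)$, and $(0,d)=Er$ represents $\lambda_\infty$ as a value of type (I).

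Otherwise every minimal zero direction $r$ of $M$ satisfies $r^\top M_Br=r^\top M_Cr=0$. It is then a zero direction of the tame matrices $M_B$ and $M_\lambda$ with $\lambda<\lambda_\infty$. Lemma 3 gives $M_Br\ge0$ and, in the limit, $Mr\ge0$. We claim that for some such $r$ and some index $i$,
$$(Mr)_i=0<(M_Br)_i .\tag{8}$$

If not, we perturb $M$ in the manner of [10]. For small $\varepsilon>0$, the matrix $M'=M-\varepsilon M_B$ satisfies $M'r\ge0$ for all these finitely many $r$. Its lower right block is strictly copositive on every index set on which $H$ is. Take the decomposition (3) with respect to $M$, and apply (4) and (5) to $M'$, with new constants. This shows that $M'=M_{\lambda_\infty+\varepsilon}$ is tame, a contradiction.

Let $r=(0,\rho)$ satisfy (8), and put $I=\operatorname{supp}\rho$. The vector $\rho_I$ solves the rational system
$$(H_B)_{II}\rho_I=0,\qquad (H_C)_{II}\rho_I=0,\qquad e^\top\rho_I=1 .$$
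The solution is unique, because $\ker H_{II}$ is a line. So $r$ is short and rational. Scale $Er$ by a positive factor to a short integer vector $\bar v$, and put $y=Ee_i\in\mathcal Y$. Then $v$ is a null direction, and (8) represents $\lambda_\infty$ as a value of type (II). In particular, $\lambda_\infty$ is a short rational number. $\square$

**Theorem 1** *Assume (2) and $\psi>-\infty$.*

*(a) If $\psi$ is attained, then it is attained at a moderate point.*

*(b) If $\psi$ is not attained, then $\psi=\lambda_\infty$, and so $\psi$ has one of the representations in Lemma 5(b).*

*(c) In both cases $\psi$ is algebraic, of degree at most $n+1$ and height at most $\operatorname{poly}(\sigma)$.*

**Proof.** Suppose first that $\psi=\lambda_\infty$. Lemma 5 gives (b) and (c). If $\psi$ is attained, Proposition 1 over $\mathbb Q(\psi)$ gives a moderate $x\in\mathcal S$ with $q_\psi(x)\le0$. This proves (a).

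Now suppose that $\psi<\lambda_\infty$. We first find a short $x_1\in\mathcal S$ with $f(x_1)<\lambda_\infty$. If $\lambda_\infty=+\infty$, the first column of any piece provides one. Otherwise $q_{\lambda_\infty}$ is negative somewhere on $\mathcal S$, and we apply the strict form of Proposition 1 over $\mathbb Q(\lambda_\infty)$. By (H2), there is then a short *rational* $\lambda$ with
$$f(x_1)\le\lambda<\lambda_\infty .$$

Take any $x\in\mathcal S$ with $f(x)\le\lambda$, and write $(1,x)=Ez$ with $z\in\mathcal Z$. Decompose $z$ as in (3) with respect to the tame rational matrix $M_\lambda$. By (4) and (5), $z'$ is moderate.

Choose $\lambda'$ with $\lambda<\lambda'<\lambda_\infty$. Then $M_\lambda=M_{\lambda'}+(\lambda'-\lambda)M_B$, and both summands are tame. Each $r_j$ is thus a zero direction of $M_B$ as well. Hence $M_\lambda r_j\ge0$ and $M_Br_j\ge0$.

Rescale the $r_j$ to short integer vectors, adjusting the $s_j$ accordingly. Then $\tilde z=z-\sum_j\lfloor s_j\rfloor r_j$ is a moderate point of $\mathcal Z$. Let $(1,\tilde x)=E\tilde z$. The computation in (5) gives
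$$q_\lambda(\tilde x)\le q_\lambda(x)\le0,\qquad 0<p(\tilde x)\le p(x).$$
Since $f=\lambda+q_\lambda/p$, it follows that $f(\tilde x)\le f(x)$. So the infimum is unchanged when $\mathcal S$ is intersected with a moderate box. By compactness, it is attained there. This proves (a) and (b).

For (c), take a minimizer $(w,t)$ with moderate $t$ in some piece, as the argument above provides. Restrict $M_C$ and $M_B$ to the vectors $(\tilde w,(e^\top\tilde w)t)$. This gives short rational matrices $G_C,G_B$ of order $n+1$. The matrix $G_B$ is strictly copositive, while $G_C-\psi G_B$ is copositive and has a zero. Lemma 2 applies. $\square$

## 4 Copositivity and MIFQP

### 4.1 Completely positive formulation

We now represent the asymptotic values by points of a compact set. Let $R$ be a positive integer, and put $L=n\max|B_{ij}|$. Define three sets of triples $(y,\nu,\delta)\in\mathbb R^{n+1}\times\mathbb R\times\mathbb R$:

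- $\mathcal F_1$ consists of the triples $((1,x),0,0)$ with $x\in\mathcal S$ and $x\le Re$.
- $\mathcal F_2$ consists of the triples $((0,d),0,0)$ with $d\in\mathcal T_\infty$ and $d\le Re$, for which some $u\in\mathbb N^n$ satisfies
$$u\le d\le u+e,\qquad u^\top Bd\ge1+L\,e^\top d.\tag{9}$$
- $\mathcal F_3$ consists of the triples $(0,\ \bar v^\top\overline Cy,\ \bar v^\top\overline By)$, where $v\le Re$ is a null direction, $y\in\mathcal Y$, $y\le Re$ and $\bar v^\top\overline By\ge1$.

With $\mathcal F=\mathcal F_1\cup\mathcal F_2\cup\mathcal F_3$, consider
$$\widehat\psi=\inf\Big\{\frac{y^\top\overline Cy+\nu}{y^\top\overline By+\delta}:(y,\nu,\delta)\in\mathcal F\Big\}.\tag{10}$$
The first condition in (9) implies $|d^\top Bd-u^\top Bd|\le L\,e^\top d$. So $d^\top Bd\ge1$ on $\mathcal F_2$, and the denominator in (10) is positive on all of $\mathcal F$.

**Lemma 6** *There are universal polynomials $P_1,P_2$ with coefficients in $\mathbb N$ such that the following holds under (2), for $\Omega=2^{P_1(\sigma)}$ and $R=2^{P_2(\sigma)}$.*

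*(a) If $\psi>-\infty$, then $\widehat\psi=\psi\ge-\Omega$. If $\psi$ is attained, then (10) has a minimizer in $\mathcal F_1$.*

*(b) If $\psi=-\infty$, then $\widehat\psi<-\Omega$.*

**Proof.** By Theorem 1(c) and (H2), we can choose $P_1$ so that $|\psi|\le\Omega$ for every instance with finite value.

(a) Lemma 5(a) gives $\widehat\psi\ge\psi$. For the reverse inequality we follow the cases of Theorem 1.

If $\psi$ is attained, a minimizer lies in $\mathcal F_1$ for moderate $R$.

If $\psi$ is of type (I) with short direction $d_0$, put $d=sd_0$ and $u=\lfloor d\rfloor$. Condition (9) holds as soon as
$$s^2d_0^\top Bd_0\ge1+2sL\,e^\top d_0 .$$
By (H2) a moderate $s$ suffices, so $\psi$ is attained on $\mathcal F_2$ for moderate $R$.

If $\psi$ is of type (II), multiply $v$ by a short positive integer so that $\bar v^\top\overline By\ge1$. Then $\psi$ is attained on $\mathcal F_3$ for moderate $R$.

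(b) The function $q_{-\Omega}$ is negative somewhere on $\mathcal S$. By Proposition 1 it is negative at a moderate point, which lies in $\mathcal F_1$ for moderate $R$.

Choose $P_2$ large enough for all these cases. $\square$

The set $\mathcal F$ has a mixed-binary linear description that can be written down in polynomial time. All its variables have explicit moderate bounds, and every nonlinear term in its definition is the product of an integer variable and another variable. We proceed in the usual way:

1. Expand the integer variables in binary.
2. Replace each product of a binary digit and a bounded variable by a new variable and the four linear inequalities that describe it exactly.
3. Use binary selectors to choose among $\mathcal F_1$, $\mathcal F_2$ and the two alternatives for $y\in\mathcal Y$ in $\mathcal F_3$. Relax unselected constraints by constants computed from the variable bounds.
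4. Shift variables, add slacks, and write each binary condition as $\xi_i+\xi_j=1$, $\xi_i\xi_j=0$.

This presents $\mathcal F$ as an affine image of a set
$$\Xi=\{\xi\in\mathbb R^N_+:D\xi=a',\ \ \xi_i\xi_j=0\text{ for }(i,j)\in\mathcal E\},$$
where $N\le\operatorname{poly}(\sigma)$ and $\{\xi\ge0:D\xi=a'\}$ is bounded. The construction uses only the input and $R$. It requires neither the pieces nor $\psi$.

Index $\mathbb R^{N+1}$ from $0$. Let $\widehat C$ and $\widehat B$ be the symmetric matrices whose quadratic forms at $(1,\xi)$ are the numerator and denominator of (10). Put
$$\widehat A=[-a',D]^\top[-a',D]+\sum_{(i,j)\in\mathcal E}(e_ie_j^\top+e_je_i^\top).$$
Our formulation is
$$\min\{\widehat C\bullet X:\ \widehat B\bullet X=1,\ \ \widehat A\bullet X=0,\ \ X\in\mathcal C^*_{N+1}\}.\tag{11}$$

**Theorem 2** *Under the model assumptions (2), problem (11) can be constructed in time polynomial in $\sigma$ and has an optimal solution of rank one. If $\psi$ is finite, its value equals $\psi$ and is at least $-\Omega$. If $\psi=-\infty$, its value is below $-\Omega$. Whenever (1) has a minimizer, some optimal solution of rank one encodes such a minimizer.*

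**Proof.** With Lemma 6 in hand, we can use the argument for the compact case [3, 5]. The set $\Xi$ is compact, and it is nonempty by Lemma 6. So (10) has a minimizer.

Both summands of $\widehat A$ are copositive. Thus a vector $\zeta=(\zeta_0,\zeta')\ge0$ satisfies $\zeta^\top\widehat A\zeta=0$ exactly when $D\zeta'=\zeta_0a'$ and $\zeta_i\zeta_j=0$ for $(i,j)\in\mathcal E$. By boundedness, $\zeta_0=0$ then forces $\zeta=0$. The nonzero solutions are therefore the positive multiples of the vectors $(1,\xi)$ with $\xi\in\Xi$.

Let $X=\sum_k\zeta_k\zeta_k^\top$ be feasible, with nonzero vectors $\zeta_k\ge0$. Each $\zeta_k$ is such a multiple, so $\zeta_k^\top\widehat C\zeta_k\ge\widehat\psi\,\zeta_k^\top\widehat B\zeta_k$. Summing gives $\widehat C\bullet X\ge\widehat\psi$.

Conversely, let $\xi\in\Xi$ represent a minimizer of (10), and put $\zeta=(1,\xi)$. Then $X=\zeta\zeta^\top/(\zeta^\top\widehat B\zeta)$ is feasible and has value $\widehat\psi$.

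So (11) has value $\widehat\psi$, and Lemma 6 gives the assertions on this value. If (1) has a minimizer, choose $\xi$ to represent an optimal point $((1,x^*),0,0)\in\mathcal F_1$. Then $x^*$ is an affine function of the first column of $X/X_{00}$. $\square$

### 4.2 Duality and copositive optimization

The dual of (11) is
$$\sup\{\lambda:\ \widehat C-\lambda\widehat B-\mu\widehat A\in\mathcal C_{N+1},\ \ \lambda,\mu\in\mathbb R\}.\tag{12}$$

**Theorem 3** *Under the model assumptions (2), problem (12) is strictly feasible and has the same value as (11). In particular, its value is $\psi$ whenever $\psi$ is finite.*

**Proof.** We adapt [3, Lemma 3]. Let $\lambda<\widehat\psi$ and $G=\widehat C-\lambda\widehat B$. By the description of the zeros of $\widehat A$ in the previous proof, $\zeta^\top G\zeta>0$ at each of them.

Hence $\zeta^\top\widehat A\zeta$ is bounded below by a positive constant on the compact set
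$$\{\zeta\ge0:e^\top\zeta=1,\ \zeta^\top G\zeta\le0\}.$$
It follows that $G-\mu\widehat A$ is strictly copositive for sufficiently negative $\mu$. So (12) is strictly feasible and has value at least $\widehat\psi$. Weak duality gives equality. $\square$

The reformulation matters even without integer variables, as the following variant of an example in [7] shows.

**Example.** Minimize $(x_1^2-x_2^2+1)/(1+2x_1)$ subject to $x_1=x_2\ge0$. The infimum $0$ is not attained. The dual in [3] asks for copositivity of $\overline C-\lambda\overline B-\mu\overline A$, where $\overline A=[-a,A]^\top[-a,A]$. At $(0,1,1+\varepsilon)$ this form equals $-2\varepsilon-(1+\mu)\varepsilon^2$, so that dual is infeasible.

In (10), the value $0$ is attained on $\mathcal F_3$, with $v=(1,1)$ and $y=(1,0,0)$. Both (11) and (12) have value $0$.

### 4.3 Application: inconsistent systems with integer variables

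Correcting a system $Gx=u$ in the Frobenius norm leads to the objective $\|Gx-u\|^2/(1+\|x\|^2)$ over $\mathbb R^n_+$; see [3, Section 4.3]. Let $G$ and $u$ be rational, and require any subset of the variables to be integer.

The assumptions (2) hold and $\psi\ge0$, so Theorems 2 and 3 apply without further conditions. Here $B$ is the identity, so there are no values of type (II). The optimal squared correction is the smaller of two numbers: the mixed-integer minimum over $[0,R]^n$, and the minimum of $\|Gd\|^2/\|d\|^2$ over the standard simplex.

## 5 Conclusions

For rational data and a denominator positive on the feasible set, a fractional quadratic problem with finite infimum has an exact completely positive formulation of polynomial size. Neither the polyhedron nor the integer variables need to be bounded. The conic minimum is attained, and there is no duality gap. We have not optimized the polynomials $P_1$ and $P_2$, and we make no claim of practical efficiency.

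The bound on minimizers does not extend to sums of two ratios. For $p_1=x_1^2+2$ and $p_2=5^{2k+1}x_2^2+1$, the minimizers of $p_1/p_2+p_2/p_1$ on $\mathbb N^2$ are the solutions of $x_1^2-5^{2k+1}x_2^2=-1$. These exist, but their number of digits is exponential in $k$ [16].
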